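# Deterministic PAC-Bayes is tight for every Jacobian spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Clerico, Farghly, Deligiannidis, Guedj and Doucet bound the generalisation error of randomly initialised gradient descent through the log-determinant of the Jacobian of the training map. We prove a matching lower bound for every prescribed spectrum of this Jacobian, with the optimal leading constant. It holds for both gradient descent and gradient flow, started from a standard Gaussian and run on a bounded, $1$-Lipschitz and $1$-smooth empirical loss, along a path of constant length. In particular, contraction in a single direction suffices for a constant generalisation gap in polynomial time. The curvature term of the bound therefore cannot be replaced by an effective dimension.

## 1 Introduction

PAC-Bayesian bounds need a random predictor. Clerico et al. (2025) observed that a random initialisation is enough, even when training is deterministic. The density of the trained parameters is then given by a change of variables, and this yields a bound computable from one trajectory. Its distinctive term is $-\log\det J$, where $J$ is the Jacobian of the map from initial to final parameters. For the gradient flow, this is the integral of the Laplacian of the objective along the path.

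There is good reason to suspect that this term is wasteful. Once training has converged along some direction, further contraction barely moves the parameters, yet the term keeps growing. For a Lipschitz loss, it seems that each direction should cost at most a logarithm. When the training map is affine this is true, and the log-determinant can be replaced by an effective dimension. More generally, one might hope that the full spectrum of $J$ says more about generalisation than its determinant does.

We show that in the worst case it does not. For any list of singular values whose product is $e^{-\Lambda}$, we construct a smooth learning problem on which gradient descent realises these singular values and overfits as much as a complexity of $(1-\varepsilon)\Lambda$ allows, up to a logarithmic term. The objective is the empirical loss itself, the parameters travel a constant distance, and the loss of every example has zero Hessian at the output.

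The training map in our construction cuts the parameter space into exponentially many cells, deforms each cell by the same linear map, and packs the results together again. The cuts are thin, so a typical trajectory misses them and sees only the linear map. The packing, however, frees space in coordinates that this map leaves untouched. Nearly all of the freed space can be used to store information about the dataset, at a scale that a Lipschitz loss can read.

## 2 Notation and setting

A dataset $s\in\mathcal Z^m$ consists of $m$ independent draws from a distribution $\mu$. For a loss $\ell:\mathbb R^d\times\mathcal Z\to[0,1]$, the empirical and population losses are $\mathcal L_s$ and $\mathcal L_{\mathcal Z}$. We call $\ell$ *regular* if each $\ell(\cdot,z)$ is infinitely differentiable, with $\|\nabla\ell\|\le1$ and $\|\nabla^2\ell\|\le1$ everywhere. Norms are Euclidean or operator norms, and $\mathrm{kl}(u\|v)$ is the relative entropy between Bernoulli laws.

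The initialisation is $h_0\sim\rho_0=\mathcal N(0,\mathrm{Id})$. Given a horizon $T$ and a step size $\eta\in(0,1/2]$, we run
$$h_{k+1}=h_k-\eta\nabla\mathcal L_s(h_k)$$
for $K=\lceil T/\eta\rceil$ steps. The value $\eta=0$ stands for the gradient flow up to time $T$. In both cases $h_\star$ is the output and $J=\partial h_\star/\partial h_0$, with singular values $\varsigma_1(J)\ge\dots\ge\varsigma_d(J)$.

Clerico et al. (2025, Sections 3 and 4, with $\Psi=\mathrm{kl}$) prove that for a regular loss and $m\ge8$, with probability at least $1-\delta$ over $(s,h_0)$,
$$m\,\mathrm{kl}\big(\mathcal L_s(h_\star)\,\|\,\mathcal L_{\mathcal Z}(h_\star)\big)\le\log\frac{\rho_0(h_0)}{\rho_0(h_\star)}-\log\det J+\log\frac{4\sqrt m}{\delta}+\delta.\tag{1}$$
They write $-\log\det J$ as $\int_0^T\Delta\mathcal L_s(h_t)\,\mathrm dt$ for the flow, and as $-\sum_k\operatorname{tr}\log(\mathrm{Id}-\eta\nabla^2\mathcal L_s(h_k))$ in discrete time.

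For $\sigma\in(0,\infty)^n$, let
$$\Lambda=\sum_{i=1}^n\log\frac1{\sigma_i},\qquad\bar\sigma=\max\{1,\sigma_1,\dots,\sigma_n\}.$$
Let $\sigma^\downarrow$ be $\sigma$ padded with ones to length $d$ and sorted decreasingly. A run has *profile* $(\sigma,\varepsilon,C)$ if:

- **(a)** $\sum_{l=1}^d|\log\varsigma_l(J)-\log\sigma_l^\downarrow|\le\varepsilon$;
- **(b)** the length of the trajectory and $|\log(\rho_0(h_0)/\rho_0(h_\star))|$ are at most $C$;
- **(c)** $\nabla^2\mathcal L_s$ has rank at most $n+1$ at every iterate, and $\nabla^2\ell(h_\star,z)=0$ for all $z\in\mathcal Z$.

On such a run, the right-hand side of (1) is at most $\Lambda+C+\log(4\sqrt m/\delta)+\varepsilon+\delta$.

## 3 A lower bound for every spectrum

**Theorem 1.** *There is an absolute constant $c$ and, for each $\varepsilon\in(0,1/2)$, a constant $C$ with the following property. Let $m\ge2$, $\sigma\in(0,\infty)^n$ and $M=\lceil C+m+m^3+n+\sum_i|\log\sigma_i|\rceil$. Let $0\le u<v<1$, with $mu$ an integer, satisfy*
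$$m\,\mathrm{kl}(u\|v)\le(1-\varepsilon)\Lambda-(C+2)\log M.$$
*Then there are a distribution $\mu$, a regular loss in dimension $d\le4M$, and a horizon $T\le(M\bar\sigma)^c$ such that, for every $\eta\in[0,1/2]$, with probability at least $1-\varepsilon-2/m$ over $(s,h_0)$, the run has profile $(\sigma,\varepsilon,C)$ and*
$$|\mathcal L_s(h_\star)-u|\le\frac1m,\qquad|\mathcal L_{\mathcal Z}(h_\star)-v|\le\frac2m.$$

Together with (1), this determines to first order the worst population loss compatible with a given profile and training loss, whenever $\Lambda\gg\log M$. The answer depends on $\sigma$ only through $\Lambda$. Both the fast-rate regime $u=0$ and the square-root regime $u>0$ are covered, and $\sigma$ may include expanding directions.

To see what this excludes, consider the capped contraction
$$\Lambda_t(J)=\sum_l\min\{\log(1/\varsigma_l(J)),\,t\}.$$
Suppose that $h_\star$ is affine in $h_0$, as it is for quadratic objectives. Raising to $e^{-t}$ all the smaller singular values of $J$ moves the output by at most $e^{-t}\|h_0\|$. The change of variables behind (1) applies to the modified map, with $\Lambda_t(J)$ in place of $-\log\det J$. For a Lipschitz loss one can thus take $t=\log(md)$, and each direction costs at most a logarithm. Outside the affine case, this fails completely.

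**Corollary 2.** *For all large $m$ there is a problem with a regular loss, and with $d$ and $T$ polynomial in $m$, on which the following hold with probability at least $0.9$, for every $\eta\in[0,1/2]$. The path length and the log density ratio are $O(1)$, the Hessian has rank at most two at every iterate, and $\Lambda_t(J)\le t+1/20$ for all $t\ge0$. Nevertheless,*
$$\mathcal L_{\mathcal Z}(h_\star)-\mathcal L_s(h_\star)\ge\frac12-\frac3m.$$

This is Theorem 1 with $n=1$, $\sigma_1=e^{-m}$, $u=0$, $v=1/2$ and $\varepsilon=1/20$. Hence no bound of order $\sqrt{\Lambda_t(J)/m}$ holds for regular losses, even for $t=m^{0.99}$, and even if one allows arbitrary dependence on the path length and factors polylogarithmic in $mdT$.

Theorem 1 follows from a stronger statement: a contraction of $\Lambda$, however it is distributed among the directions, pays for an arbitrary choice among almost $e^\Lambda$ predictors.

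**Theorem 3.** *There is an absolute constant $c$ and, for each $\varepsilon\in(0,1/2)$, a constant $C$ with the following property. Let $\mathcal Z$ be finite, let $g_1,\dots,g_N:\mathcal Z\to[0,1]$, and let $A:\mathcal Z^m\to\{1,\dots,N\}$ be invariant under reordering of the dataset. Let $\sigma\in(0,\infty)^n$ and $M=\lceil C+m+|\mathcal Z|+n+\sum_i|\log\sigma_i|\rceil$, and assume*
$$\log N\le(1-\varepsilon)\Lambda-C\log M.$$
*Then there are a regular loss in dimension $d\le4M$ and a horizon $T\le(M\bar\sigma)^c$ such that, for every $s\in\mathcal Z^m$ and $\eta\in[0,1/2]$, with probability at least $1-\varepsilon$ over $h_0$, the run has profile $(\sigma,\varepsilon,C)$ and*
$$\max_{z\in\mathcal Z}|\ell(h_\star,z)-g_{A(s)}(z)|\le1/M.$$

The construction is given in Sections 4 and 5, and its dynamics are analysed in Appendix A.

**Proof of Theorem 1.** Let $\mu$ be uniform on a set $\mathcal Z$ of $m^3$ points, and set $N=\lceil m(m+1)e^{m\,\mathrm{kl}(u\|v)}\rceil$. Then $\log N\le m\,\mathrm{kl}(u\|v)+2\log M$, so Theorem 3 applies. Draw all the values $g_i(z)$ independently from the Bernoulli law of mean $v$. Let $A(s)$ be the first $i$ for which $g_i$ has empirical mean exactly $u$, or $1$ if there is none.

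The examples in $s$ are distinct except with probability $1/(2m)$. Given such an $s$, the standard binomial estimate shows that each $g_i$ has empirical mean $u$ with probability at least $e^{-m\,\mathrm{kl}(u\|v)}/(m+1)$. A suitable index therefore exists except with probability $e^{-m}\le1/(2m)$.

Now condition also on the values of all the $g_i$ on $s$, which determine $A(s)$. The population mean of $g_{A(s)}$ has expectation within $1/m^2$ of $v$, and variance at most $1/(4m^3)$. By Chebyshev's inequality it is within $1/m$ of $v$, except with probability $1/m$.

Hence, for some fixed $g_1,\dots,g_N$, these failures have total probability at most $2/m$ over $s$. Apply Theorem 3 to this choice. ∎

## 4 From volume contraction to memory

We first describe an idealised program, which gradient descent will later execute.

Fix $\gamma\in(0,1/12)$ such that the binary entropy of $6\gamma$ is at most $\varepsilon$ bits, and let $\gamma'=\varepsilon\gamma/32$. Three constants $D\le L\le C$, depending only on $\varepsilon$, are taken sufficiently large in this order. From now on, constants in $O(\cdot)$ are absolute. The assumption of Theorem 3 gives $C\log M\le\Lambda\le M$.

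Choose a prime $p\in[M^5,2M^5]$, and set
$$n'=\lfloor\Lambda/\log p\rfloor-1,\qquad b=\lfloor n'\log_2p\rfloor,\qquad w=D/\sqrt b.$$
We have $\Lambda-3\log p\le b\log2\le\Lambda$. Thus $D^2\le b\le2M$, $w\le1$ and $N\le2^{(1-\varepsilon)b}$. By the Gilbert–Varshamov bound, there are words $c_1,\dots,c_N\in\{0,1\}^b$ at pairwise Hamming distance greater than $6\gamma b$. We also fix an injection $\iota:\{0,1\}^b\to\mathbb F_p^{n'}$, identifying $\mathbb F_p$ with $\{0,\dots,p-1\}$.

### 4.1 Instructions

The state of the program is
$$X=(a,x,r,q)\in\mathbb R\times\mathbb R^n\times\mathbb R^{n'+3}\times\mathbb R^{\mathcal Z},$$
of dimension $d_0\le M$. Here $a$ is a scratch variable, $x$ receives the prescribed deformation, $r$ will hold the result, and $q$ interacts with the data.

The program can also inspect a vector $y\in\mathbb R^b$. Acting componentwise, we write $\tilde y=y/w+1/2$ and $\operatorname{par}(y)=\lfloor\tilde y\rfloor\bmod2$. The aim is to record in $r$ which parities of $y$ must be flipped to obtain $c_{A(s)}$.

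Let $\nu_s\in\mathbb N^{\mathcal Z}$ be the histogram of $s$. There are three kinds of instruction.

- A *scaling* maps $X$ to $e^{-H}X$, for a fixed diagonal matrix $H$.
- A *shift* adds $\phi(\lfloor X_{-i}\rfloor,\lfloor\tilde y\rfloor)$ to one coordinate $X_i$. Here $X_{-i}$ lists the other coordinates and $\phi$ is a fixed table with $|\phi|\le p$.
- A *read* adds $\nu_s$ to $q$.

A real number is *safe* if its distance from $\mathbb Z$ is at least $2/p$. A shift is safe if all the coordinates of $(X_{-i},\tilde y)$ are. A *cell* is a unit cube on which the integer parts are constant.

**Lemma 4.** *When $\lfloor a\rfloor=0$, any permutation of the cells of $(x,r,q)$ in $[0,p)^{d_0-1}$ can be performed with at most $6M$ shifts, leaving $a$ and all fractional parts unchanged. The permutation may depend on $\operatorname{par}(y)$.*

**Proof.** We use the routing argument for the networks of Beneš (1965): every permutation $\pi$ of $\mathbb F_p^j$ is a composition of $2j-1$ permutations that alter one coordinate each, in the order $1,\dots,j,\dots,1$.

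To see this, call the last $j-1$ coordinates of a word its tail. Form a bipartite multigraph with one edge for each word $\omega$, joining the tail of $\omega$ to the tail of $\pi(\omega)$. It is $p$-regular, so by König's theorem its edges split into $p$ perfect matchings, which we label by $\mathbb F_p$. First replace $\omega_1$ by the label of its edge. Then apply to the tail the matching with that label, which takes $2j-3$ steps by induction. Finally, replace the label by $\pi(\omega)_1$. Each step is a bijection.

A single step applies to $\lfloor X_i\rfloor$ a permutation $\pi_*$ of $\mathbb F_p$, selected by $\operatorname{par}(y)$ and the other integer parts of $(x,r,q)$. It takes three shifts: add $\lfloor X_i\rfloor$ to $a$, add $\pi_*(\lfloor a\rfloor)-\lfloor a\rfloor$ to $X_i$, and subtract $\pi_*^{-1}(\lfloor X_i\rfloor)$ from $a$. ∎

### 4.2 Clearing a register

We apply the prescribed deformation in $R=M^3$ small rounds, and repack the cells after each round. Let
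$$S=\operatorname{diag}(\sigma_i^{1/R}),\qquad p_0=\lfloor(1-M^{-2})p\rfloor.$$
Since $|\log S_{ii}|\le M^{-2}$, we have $p/2\le S_{ii}p_0\le p$. Define
$$Q_0=p^{n'+3},\qquad Q_{j+1}=\Big\lceil Q_j\,p_0^{-n}\prod_i\lceil S_{ii}p_0\rceil\Big\rceil,\qquad\bar Q_j=p^{n'+3}e^{-j\Lambda/R}.$$
The choice of $n'$ gives $p<\bar Q_R\le p^2$, and $Q_j\ge\bar Q_j$ by induction. Each ceiling therefore costs a factor of at most $1+2/p$, so that
$$Q_{j+1}\le e^{-\Lambda/R}(1+2/p)^{n+1}Q_j.$$
As $2(n+1)/p\le2M^{-4}$, the sequence $Q_j$ is decreasing and $Q_j\le2\bar Q_j$ for $j\le R$.

Let $\mathcal R_j$ be the union of the first $Q_j$ cells of $[0,p)^{n'+3}$ in lexicographic order, and put
$$\Omega_j=[0,p_0)^n\times\mathcal R_j,\qquad\Omega_j'=\prod_i\big[0,\lceil S_{ii}p_0\rceil\big)\times\mathcal R_j.$$
Scaling $x$ by $S$ sends $\Omega_j$ into $\Omega'_j$. Moreover, the volumes satisfy
$$|\Omega_j'|\le|\Omega_{j+1}|\le2p^n\bar Q_{j+1},\tag{2}$$
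so some permutation $\pi_j$ of the cells sends $\Omega_j'$ into $\Omega_{j+1}$. Since $Q_R\le p^3$, the first $n'$ coordinates of $r$ have integer part zero throughout $\Omega_R$.

### 4.3 Reading the data

We cannot afford to clear $q$ as well, since a histogram may need far more than $\Lambda$ nats. The next identity computes with its unknown initial content instead.

**Lemma 5.** *For any function $f$ from histograms of size $m$ to $\mathbb F_p^{n'}$, there is $F:\mathbb F_p^{\mathcal Z}\to\mathbb F_p^{n'}$ such that, for all $q^0\in\mathbb F_p^{\mathcal Z}$ and all histograms $\nu$,*
$$\sum_{j=0}^m\frac{(-1)^{m-j}}{j!\,(m-j)!}\,F(q^0+j\nu)=f(\nu).$$

**Proof.** Since $p>m$, each histogram $\nu$ defines a polynomial over $\mathbb F_p$,
$$E_\nu(q)=\prod_{z\in\mathcal Z}\prod_{i=0}^{\nu_z-1}\frac{q_z-i\,m^{-1}\sum_{z'}q_{z'}}{i+1},$$
which is homogeneous of degree $m$. At a histogram $\nu'$ it equals $\prod_z\binom{\nu'_z}{\nu_z}$, which is $1$ if $\nu'=\nu$ and $0$ otherwise. Let $F=\sum_\nu f(\nu)E_\nu$. By homogeneity, $t\mapsto F(q^0+t\nu)$ has degree at most $m$, and its coefficient of $t^m$ is $F(\nu)=f(\nu)$. The sum in the statement is the $m$-th finite difference divided by $m!$, which extracts this coefficient. ∎

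For $\omega\in\{0,1\}^b$, let $F_\omega$ be the function obtained from $f(\nu_s)=\iota(c_{A(s)}\oplus\omega)$.

### 4.4 The program

1. Scale $a$ by $1/(4p)$ and add $1/4$ to it.
2. For $j=0,\dots,R-1$, scale $x$ by $S$ and apply $\pi_j$.
3. For $j=0,\dots,m$, add $\frac{(-1)^{m-j}}{j!(m-j)!}F_{\operatorname{par}(y)}(\lfloor q\rfloor)$ modulo $p$ to the first $n'$ integer parts of $r$, and then perform a read if $j<m$.
4. Undo step 1.

The additions in step 3 are permutations of cells. By Lemma 4, the program has $I\le M^5$ instructions.

We will use an elementary consequence of unimodality:
$$\text{a standard Gaussian reduced modulo }t>0\text{ has density at most }(1+t)/t.\tag{3}$$
In particular, if $y$ is standard Gaussian, the fractional part of each $\tilde y_l$ has density at most $2$.

**Lemma 6.** *Let $y$ be standard Gaussian, and let the initial state take values in $[0,p+4)^{d_0}$ with density at most $2(p+4)^{-d_0}$. With probability $1-O(1/M)$, the state stays in $[0,p)^{d_0}$ and every shift is safe. On the same event, the final coordinates of $r$ are safe and satisfy*
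$$(\lfloor r_1\rfloor,\dots,\lfloor r_{n'}\rfloor)=\iota\big(c_{A(s)}\oplus\operatorname{par}(y)\big).$$

**Proof.** The initial state lies in $[0,p_0)^{d_0}$ except with probability $2d_0(p+4-p_0)/(p+4)=O(1/M)$. We work on this event. Step 1 puts $a$ in $[1/4,1/2)$, and step 2 puts $(x,r)$ in $\Omega_R$. The reads add at most $m^2\le p-p_0$ to each coordinate of $q$. So the state stays in $[0,p)^{d_0}$, and Lemma 5 gives the final value of $r$.

It remains to check safety. Whenever another coordinate is shifted, the fractional part of $a$ lies in $[1/4,1/2)$. The initial values of $x,r,q,\tilde y$ are all safe except with probability $O(M/p)$. Their fractional parts change only in the scalings of step 2.

Up to and including the scaling of round $j$, the map applied to $(x,r)$ is injective and piecewise affine, with determinant $e^{-(j+1)\Lambda/R}$. On our event, the density of $(x,r)$ at this point is supported in $\Omega'_j$. By (2), it is at most
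$$2p^{-(n+n'+3)}e^{(j+1)\Lambda/R}=\frac{2}{p^n\bar Q_{j+1}}\le\frac4{|\Omega'_j|}.$$
Points with an unsafe coordinate fill at most a fraction $4M/p$ of each cell. Summing over the rounds gives a failure probability of at most $16MR/p\le16/M$. ∎

## 5 Running the program by gradient descent

We write the parameter as
$$h=(\tau+L,\ \alpha X,\ y)\in\mathbb R^{1+d_0+b},$$
so that $d\le4M$. The variable $\tau$ is a clock, and $\alpha$ is a small scale. The program runs while $\tau\in[0,1]$. Then $y$ moves once, along a straight line, while $\tau\in[L,2L]$. The selected predictor is switched on while $\tau\in[3L,4L]$.

The symbol $\mathsf P$ denotes a bound of the form $(M\bar\sigma)^{O(1)}$ that does not depend on $\alpha$ or $\eta$, and may change between occurrences. We take $\alpha=(M\bar\sigma)^{-c'}$, with an absolute constant $c'$ so large that each of the finitely many bounds $\alpha\mathsf P$ below is at most $1/(2M)$. We set
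$$\kappa=\alpha^3,\qquad T=8L/\kappa.$$

We fix the following smooth functions on $\mathbb R$, applied componentwise to vectors.

- $\theta$ is a probability density supported in $[1/4,3/4]$, with distribution function $\Theta$.
- $\zeta$ is $1$-periodic with values in $[0,1]$. It vanishes near $\mathbb Z$ and equals $1$ at distance at least $1/p$ from $\mathbb Z$.
- $\varpi$ is $(p+4)$-periodic and equals the identity on $[-1,p+1]$.
- $\psi$ is bounded and equals the identity on $[-10L,10L]$.
- $\chi$ is $2$-periodic with values in $[0,1]$. It equals $\lfloor t\rfloor\bmod2$ when $t$ is at distance at least $\gamma'$ from $\mathbb Z$.
- $\beta$ has values in $[0,1]$, equals $1$ on $(-\infty,2\gamma]$, and vanishes on $[3\gamma,\infty)$.

The functions $\zeta,\varpi,\psi$ and their first two derivatives can be taken bounded by $\mathsf P$. The functions $\chi$ and $\beta$ depend only on $\varepsilon$.

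**The program term.** For a table $\phi$, let $\hat\phi(t)=\phi(\lfloor t\rfloor)\prod_i\zeta(t_i)$. This function is smooth, and it is constant within distance $1/p$ of any vector of safe numbers. According to whether the $j$-th instruction is a scaling, a shift or a read, let $P_{j,z}(X,y)$ be
$$\tfrac12X^\top HX,\qquad-X_i\,\hat\phi(X_{-i},\tilde y),\qquad\text{or}\qquad-m\,q_z.$$
Define
$$W_z(\tau,X,y)=\sum_{j=1}^I I\,\theta(I\tau-j+1)\,P_{j,z}(\varpi(X),y),$$
and let $W_s$ be its average over the examples in $s$.

**The transport term.** For an integer vector $r$, let $\xi(r)=w\,\iota^{-1}(r_1,\dots,r_{n'})$ when this is defined, and $\xi(r)=0$ otherwise. Note that $\|\xi(r)\|\le D$. With $\vartheta(\tau)=L^{-1}\theta(\tau/L-1)$, set
$$V(\tau,X,y)=-\vartheta(\tau)\,\psi\big(\langle\xi(\lfloor\varpi(r)\rfloor),y\rangle\big)\prod_i\zeta(\varpi(r_i)).$$
Both $W_z$ and $V$ are smooth. They and their first two derivatives in $(\tau,X,y)$ are globally bounded by $\mathsf P$.

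**The output term.** Let $\Gamma_i(y)=\frac1b\sum_l|\chi(\tilde y_l)-c_{i,l}|$, which is smooth because $c_{i,l}\in\{0,1\}$. Define
$$B_z(\tau,y)=1-\Theta(\tau/L-3)\sum_{i=1}^N\beta(\Gamma_i(y))\,(1-g_i(z)).$$
For $i\ne i'$ we have $\Gamma_i+\Gamma_{i'}>6\gamma$. The summands thus have disjoint supports, and $B_z\in[0,1]$. Since $bw^2=D^2$,
$$\|\nabla\Gamma_i\|\le\|\chi'\|_\infty/D,\qquad\|\nabla^2\Gamma_i\|\le\|\chi''\|_\infty/D^2.$$
For large $D$, and $L\ge D$, the gradient and Hessian of $B_z$ therefore have norm at most $1/2$.

**The loss.** We set
$$\ell(h,z)=\frac1{2M}+\Big(1-\frac1M\Big)B_z+\kappa\big(-\psi(\tau)+\alpha^2W_z+V\big).\tag{4}$$
The last term and its first two derivatives in $h$ have norm at most $\kappa\alpha^{-2}\mathsf P=\alpha\mathsf P\le1/(2M)$. Hence $\ell$ takes values in $[0,1]$ and is regular.

## 6 Comparison with the literature

### 6.1 Comparison with other lower bounds

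Occam-type bounds are known to be tight when the learning rule is unrestricted (Langford, 2005; Blanchard and Fleuret, 2007), and the random table in the proof of Theorem 1 is that classical argument. It does not settle the question for (1). There the learner must follow the gradient of a smooth empirical loss, and its complexity is a local derivative, which could far exceed the information that the loss can detect. Theorem 3 supplies the missing step. We know of no published lower bound for (1) with a prescribed Jacobian spectrum.

Haghifam et al. (2023) and Gastpar et al. (2024) show that broad families of bounds must be loose on some problems. Our result is complementary: it shows that (1) is attained, at every spectrum.

### 6.2 Comparison with curvature-based bounds

Neu et al. (2021) use the sensitivity of training to Gaussian perturbations, and Lemire Paquin et al. (2026) de-randomise PAC-Bayes bounds through uniform control of the effect of such perturbations. Tuci et al. (2026) use a Lyapunov-type dimension, computed from the Jacobian spectrum on an attractor, together with a mutual information term. Theorem 1 does not conflict with these results, as each uses information beyond the profile of one run. It shows that some further information is necessary for any first-order improvement on the determinant.

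### 6.3 Comparison with emulation and reversible computing

Abbe and Sandon (2020) and Abbe et al. (2021) show that gradient methods can emulate general learning algorithms. They choose the initialisation together with the model and do not track the Jacobian. For efficient algorithms their models are small neural networks, whereas ours contain large tables. The contribution of Theorem 3 is to fix the entire spectrum in advance and to use essentially no more contraction than (1) requires.

Paying for cleared memory with phase-space volume is the principle of Landauer (1961) and Bennett (1982), which Goldt and Seifert (2017) developed into upper bounds for learning. The repacking in Section 4.2 is in the spirit of algorithmic cooling (Schulman and Vazirani, 1999). Computing in uncleared memory comes from catalytic computation (Buhrman et al., 2014), and Lemma 5 is a variant of the interpolation idea of Cook and Mertz (2024).

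## 7 Conclusion

For regular losses and a bounded density ratio, the log-determinant in (1) is the correct worst-case complexity, whatever the spectrum behind it. The growth of the bound under continued contraction is thus more than a side effect of a degenerate posterior, since one direction can be reused to store an arbitrary amount of information in the others.

Our losses are non-convex and purpose-built, so better bounds remain possible for convex problems or particular architectures. When no direction expands our horizon is polynomial, but we have not optimised it. Under the conditions of Corollary 2, (1) only forces $T=\Omega(m)$, and we do not know whether a nearly linear horizon suffices.

## Appendix A: Proof of Theorem 3

Fix $s$. We first treat $\eta>0$, and write $\lambda=\eta\kappa\le\alpha^3$.

### A.1 Good initialisations

Let $\xi_\star=w\,(c_{A(s)}\oplus\operatorname{par}(y_0))$. We require that:

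1. the conclusion of Lemma 6 holds for $y_0$ and for $X_0$ reduced modulo $p+4$;
2. $|\tau_0+L|\le L/2$ and $\|\alpha X_0\|\le M$;
3. $|\langle\xi_\star,y_0\rangle|\le L/2$;
4. at most $\gamma b$ coordinates of $\tilde y_0$ are within $2\gamma'$ of $\mathbb Z$.

By (3) with $t=\alpha(p+4)\le M^{-2}$, the reduced $X_0$ has density at most $(1+M^{-2})^{M}(p+4)^{-d_0}\le2(p+4)^{-d_0}$. So condition 1 fails with probability $O(1/M)$. Condition 2 fails with probability at most $4/L^2+1/M$.

Almost everywhere, $\operatorname{par}(y)_l$ is an even function of $y_l$. Thus $\langle\xi_\star,y_0\rangle$ is a sum of independent centred terms, of total variance at most $bw^2=D^2$, and condition 3 fails with probability at most $4D^2/L^2$. By (3) and Markov's inequality, condition 4 fails with probability at most $8\gamma'/\gamma=\varepsilon/4$.

For large $L$ and $C$, the four conditions hold together with probability at least $1-\varepsilon$. They do not involve $\eta$, and we assume them from now on. As the loss is periodic in $X$, we may replace $X_0$ by its reduction when following the dynamics.

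### A.2 First phase: iterates with $\tau_k<L$

Here $\mathcal L_s$ is locally a constant plus $\kappa(-\tau+\alpha^2W_s)$.

Let $\bar X(\tau)$ solve $\bar X'=-\nabla_XW_s(\tau,\bar X,y_0)$, with $\bar X(\tau)=X_0$ for $\tau\le0$. This path performs the $j$-th instruction exactly on $[(j-1)/I,j/I]$. Indeed, the weight of $P_{j,z}$ integrates to one, the average of $-mq_z$ over $s$ is $-\langle\nu_s,q\rangle$, and during a safe shift $\hat\phi$ is locally constant, so that only $X_i$ moves. Each coordinate is monotone within an instruction, so $\bar X$ stays in $[0,p)^{d_0}$.

By safety, on the open tube $\|X-\bar X(\tau)\|<1/p$ and for $y$ near $y_0$, we have
$$W_s(\tau,X,y)=\tfrac12X^\top H(\tau)X-\langle e(\tau),X\rangle.\tag{5}$$
Here $H(\tau)$ and $e(\tau)$ are the diagonal matrix and the translation vector of the current instruction, multiplied by its weight. These functions, $\bar X$, and their first two derivatives are bounded by $\mathsf P$.

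**Tracking the program.** While the iterates are in the tube, $y_k=y_0$ and
$$X_{k+1}=X_k-\lambda\big(H(\tau_k)X_k-e(\tau_k)\big),\qquad\tau_{k+1}-\tau_k=\lambda\big(1+O(\alpha^2\mathsf P)\big).$$
Since $\tau_0\ge-3L/2$, there are at most $3L/\lambda$ such steps in this phase. Let
$$G_k=\exp\Big(-\int_{\tau_k}^{\tau_{k+1}}H(\tau)\,\mathrm d\tau\Big)=\mathrm{Id}-\lambda H(\tau_k)+O(\lambda\alpha^2\mathsf P).$$
A product of consecutive $G_k$ multiplies $x$ by $\operatorname{diag}(\sigma)^t$ for some $t\in[0,1]$, multiplies $a$ by a factor in $[1/(4p),4p]$, and fixes the other coordinates. Its norm is therefore at most $4p\bar\sigma$. Taylor's formula for $\bar X$ gives
$$X_{k+1}-\bar X(\tau_{k+1})=G_k\big(X_k-\bar X(\tau_k)\big)+O(\lambda\alpha^2\mathsf P).$$
Summing the propagated errors yields $\|X_k-\bar X(\tau_k)\|\le\alpha^2\mathsf P<1/p$. By induction, the iterates stay in the tube, up to and including the first one with $\tau_k\ge L$.

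By (5), $\mathcal L_s$ depends locally either on $(\tau,x)$, or on $\tau$ and one linear functional of $X$. Its Hessian thus has rank at most $n+1$.

**The singular values.** Extend $H$ by zero and $G_k$ by the identity to the coordinates $\tau$ and $y$. Differentiating (5) twice in $h$ gives $\eta\nabla^2\mathcal L_s(h_k)=\lambda H(\tau_k)+O(\lambda\alpha\mathsf P)$. Hence
$$\mathrm{Id}-\eta\nabla^2\mathcal L_s(h_k)=(\mathrm{Id}+E_k)G_k,\qquad\|E_k\|\le\lambda\alpha\mathsf P.$$
Let $J_1$ be the product of these matrices over the phase. Its singular values may be exponentially small, so we compare them with $\sigma^\downarrow$ through exterior powers.

The matrix $G_k$ scales $x$ by $\operatorname{diag}(\sigma)^{t_k}$, where $t_k\ge0$ and $\sum_kt_k=1$. Fix $l\le d$, and put
$$\Pi_l=\sigma_1^\downarrow\cdots\sigma_l^\downarrow,\qquad\tilde G_k=\Pi_l^{-t_k}\wedge^lG_k.$$
The normalisation cancels the norm of the exterior power of the scaling of $x$. So every product of consecutive $\tilde G_k$ has norm at most $4p$. The full product has norm exactly $1$, because the two scalings of $a$ cancel.

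Now $\Pi_l^{-1}\wedge^lJ_1$ is the product of the matrices $\tilde G_k+\tilde E_k$, where $\tilde E_k=(\wedge^l(\mathrm{Id}+E_k)-\mathrm{Id})\tilde G_k$ satisfies
$$\|\tilde E_k\|\le4p\big((1+\|E_k\|)^l-1\big)\le\lambda\alpha\mathsf P.$$
Expanding this product, we get
$$\Big|\frac{\|\wedge^lJ_1\|}{\Pi_l}-1\Big|\le4p\Big(\exp\Big(4p\sum_k\|\tilde E_k\|\Big)-1\Big)\le\alpha\mathsf P.$$
Since $\|\wedge^lJ_1\|=\varsigma_1(J_1)\cdots\varsigma_l(J_1)$, taking ratios for consecutive $l$ gives
$$\sum_{l=1}^d|\log\varsigma_l(J_1)-\log\sigma_l^\downarrow|\le\alpha\mathsf P.\tag{6}$$

### A.3 Second phase: iterates with $L\le\tau_k<3L$

The state $X$ enters this phase at distance less than $1/p$ from the final state of the program. By Lemma 6, as long as $|\langle\xi_\star,y\rangle|\le L$, we have locally
$$\mathcal L_s=\text{const}-\kappa\big(\tau+\vartheta(\tau)\langle\xi_\star,y\rangle\big).$$
So $X$ is fixed and $y_k=y_0+\varrho_k\xi_\star$, where $\varrho_k$ starts at $0$ and
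$$\varrho_{k+1}=\varrho_k+\lambda\vartheta(\tau_k),\qquad\tau_{k+1}=\tau_k+\lambda\big(1+\vartheta'(\tau_k)\langle\xi_\star,y_k\rangle\big).$$

While $\varrho_k\le2$, condition 3 gives $|\langle\xi_\star,y_k\rangle|\le L/2+2D^2\le L$. As $\vartheta'=O(L^{-2})$, the clock then advances by $\lambda(1+O(1/L))$ per step. Consequently, $\varrho_{k+1}$ is $1+O(1/L)$ times a Riemann sum of mesh $O(\lambda)$ for $\int_L^{\tau_{k+1}}\vartheta\le1$. By induction $\varrho_k\le2$ throughout, and the final value is $\varrho=1+O(1/L)$. We take $L$ large enough that $|\varrho-1|\le\gamma'$.

The Hessian is supported on the span of the clock direction and $\xi_\star$, so it has rank at most two. It satisfies $\eta\|\nabla^2\mathcal L_s\|=O(\lambda D/L^2)$, and the phase has $O(L/\lambda)$ steps. The Jacobian $J_2$ of this phase therefore preserves that span, is the identity on its orthogonal complement, and obeys $\|J_2-\mathrm{Id}\|=O(D/L)$.

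### A.4 Third phase: iterates with $\tau_k\ge3L$

We now have $\tilde y=\tilde y_0+\varrho\,(c_{A(s)}\oplus\operatorname{par}(y_0))$. By condition 4, $\chi(\tilde y_l)=c_{A(s),l}$ for all but $\gamma b$ indices $l$. Hence $\Gamma_{A(s)}(y)\le\gamma$, and $\Gamma_i(y)>5\gamma$ for all other $i$. In a neighbourhood of this $y$,
$$B_z=1-\Theta(\tau/L-3)\,(1-g_{A(s)}(z)).\tag{7}$$
The loss thus depends locally on $\tau$ alone. While $\tau_k<10L$, the update is $\tau_{k+1}=\tau_k+\eta f(\tau_k)$, where
$$f(\tau)=\kappa+f_0L^{-1}\theta(\tau/L-3)$$
for a constant $f_0\in[0,1]$.

**The final point.** In all three phases, each step advances the clock by at least $0.9\lambda$. A step starting outside $[3L,4L]$ advances it by at most $1.1\lambda$, and the steps starting inside advance it by at most $L+1$ in total. Since $K\lambda\in[8L,8L+1]$ and $\tau_0\in[-3L/2,-L/2]$, the clock never reaches $10L$, and $\tau_K>4L$.

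By (4) and (7), each $\ell(\cdot,z)$ is therefore affine near $h_\star$, which completes the proof of (c). Moreover,
$$|\ell(h_\star,z)-g_{A(s)}(z)|\le\frac{|1/2-g_{A(s)}(z)|}{M}+\frac1{2M}\le\frac1M.$$

**The Jacobian.** The Jacobian $J_3$ of this phase multiplies the clock direction by $\prod_k(1+\eta f'(\tau_k))$ and fixes the other coordinates. By the mean value theorem,
$$f(\tau_{k+1})/f(\tau_k)=1+\eta f'(\hat\tau_k)\quad\text{for some }\hat\tau_k\in[\tau_k,\tau_{k+1}].$$
These ratios have product $1$, since $f=\kappa$ at both ends of the phase. Using $|f'|\le1$ and $\eta\le1/2$, we obtain
$$\Big|\sum_k\log(1+\eta f'(\tau_k))\Big|\le2\eta\sum_k|f'(\tau_k)-f'(\hat\tau_k)|\le\int|f''|=O(L^{-2}).$$

### A.5 End of the proof

We have $J=J_3J_2J_1$. The matrix $J_3J_2$ has at most two singular values different from $1$, and these are $1+O(D/L)$. The Gel'fand–Naimark theorem (Bhatia, 1997, Theorem III.4.5) states that, for invertible $U$ and $U'$, the vector $(\log\varsigma_l(UU')-\log\varsigma_l(U'))_l$ is majorised by $(\log\varsigma_l(U))_l$. In particular, its $\ell^1$ norm is no larger. With (6), this gives
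$$\sum_l|\log\varsigma_l(J)-\log\sigma_l^\downarrow|\le\alpha\mathsf P+O(D/L)\le\varepsilon,$$
which is (a).

For (b), the clock travels at most $12L$, the vector $y$ at most $2D$, and the vector $\alpha X$ at most $\alpha\mathsf P\le1/M$. The path length is thus at most $15L$. Also,
$$\log\frac{\rho_0(h_0)}{\rho_0(h_\star)}=\langle h_0,h_\star-h_0\rangle+\tfrac12\|h_\star-h_0\|^2.$$
By conditions 2 and 3, the inner product is at most $6L^2+L+1$ in absolute value. Both quantities in (b) are therefore at most $C$, once $C$ is large in terms of $L$.

Finally, neither the loss, the horizon nor the good event depends on $\eta$. As $\eta\to0$, the iterates converge uniformly to the gradient flow on $[0,T]$, and their Jacobians converge to that of the flow. Singular values are continuous, while length and rank are lower semicontinuous. All the conclusions therefore hold for $\eta=0$ as well. ∎
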